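# A SHORT PROOF OF THE CONVERGENCE ESTIMATES FOR RESTARTED ADAPTIVE MIRROR DESCENT WITH A FUNCTIONAL CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Large convex programs often have a nonsmooth constraint $g(x)\le 0$ onto which projection is too expensive. Polyak [7] proposed to handle it by switching: one follows a subgradient of the objective $f$ when the constraint is met, and a subgradient of $g$ otherwise. The non-Euclidean form of this method belongs to the theory of mirror descent [8, 9]. Bayandina et al. [2] gave a version whose steps and stopping rule need no Lipschitz constants, and Stonyakin and Titov [3] gave a partially adaptive one. Both allow objectives that are not Lipschitz, such as a maximum of convex quadratics.

This note concerns the main theorem of Stonyakin, Alkousa and Titov [1, Theorem 3] and its partially adaptive companion [1, Theorem 4]. They state that, for $\mu$-strongly convex $f$ and $g$, restarting these methods gives an $\varepsilon$-solution within distance $\sqrt{2\varepsilon/\mu}$ of the optimum, with an explicit bound on the number of iterations. The shortest earlier proof known to us combines four results:

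- an estimate obtained by summing separately over the two kinds of steps [2, Theorem 5];
- Nesterov's lemma on the modulus of growth of $f$ [5, Lemma 3.2.1];
- a distance bound proved with Lagrange multipliers in three cases [2, Lemma 2];
- an induction in which the norm changes at each restart [1].

The first and last are then proved again for the partially adaptive method. The later paper [4] follows the same plan. We depart from it in three ways.

First, we write all steps of both methods in one form. The convergence argument then says only that a nonpositive sum has a nonpositive term. That term is automatically a productive step, so productive steps need not be counted or separately shown to exist. This also proves the convex estimates [1, Theorems 1 and 2].

Second, we follow a single residual, $\max\{f(x)-f(x_*),g(x)\}$. One subgradient inequality bounds it from above and one bounds it from below. No multipliers, constraint qualification, modulus of growth or change of norm are used. Every auxiliary statement is proved below.

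Third, we correct the statement, which is false as printed in [1]. We obtain the printed iteration bound of the main theorem when the initial radius satisfies $R_0\le1$. For arbitrary $R_0$ we prove it with a missing scale factor restored, which improves the printed bound for all small $\varepsilon$. We also make precise the assumptions on $f$ that the proof in [1] needs, and identify the boundary cases in which its strict inequalities fail. Each correction is supported by a counterexample.

The tools are classical, and our contribution is the shorter route. The sign argument is related to Novikoff's perceptron proof [10] and to Nesterov's analyses of other switching schemes [5, §3.2], [6, Theorem 3]. The comparison point in Section 4 is the idea behind Nesterov's lemma; see also [6, Lemma 1]. The max-type residual is standard [5, §2.3].

Five sections follow. Section 2 fixes notation. Section 3 treats both methods for convex problems, and Section 4 bounds their residual. Section 5 proves the main theorem. Section 6 contains the counterexamples, on which no proof depends.

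## 2. Problem statement and basic notions

Let $E$ be a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$, and let $X\subset E$ be closed and convex. The functions $f$ and $g$ are convex and subdifferentiable on $X$. We write $\nabla f(x)$ and $\nabla g(x)$ for the subgradients used by the method, and assume $\|\nabla g(x)\|_*\le M_g$ on $X$. Suppose that the problem
$$
f(x)\to\min_{x\in X},\qquad g(x)\le0 \tag{2.1}
$$
has a solution $x_*$. Define the residual
$$
F(x)=\max\{f(x)-f(x_*),\ g(x)\}.
$$
Then $F\ge0$ on $X$, since a point with $F(x)<0$ would be feasible and better than $x_*$. A point $x\in X$ is an *$\varepsilon$-solution* if $F(x)\le\varepsilon$.

A *prox-function* is a continuously differentiable function $d$ whose Bregman divergence satisfies
$$
V(x,y):=d(y)-d(x)-\langle\nabla d(x),y-x\rangle\ge\tfrac12\|y-x\|^2 .
$$
The mirror step is $\mathrm{Mirr}_x(q)=\arg\min_{u\in X}\{\langle q,u\rangle+V(x,u)\}$. It has the following standard property (see, e.g., [2, Lemma 1]).

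**Lemma 1.** *If $x,y\in X$, $\|q\|_*\le s$ and $z=\mathrm{Mirr}_x(q)$, then*
$$
\langle q,x-y\rangle\le V(x,y)-V(z,y)+\tfrac12s^2 .
$$

*Proof.* Since $z$ is a minimizer over the convex set $X$,
$$
\langle q,z-y\rangle\le\langle\nabla d(z)-\nabla d(x),y-z\rangle=V(x,y)-V(z,y)-V(x,z).
$$
Add to this the inequality $\langle q,x-z\rangle\le s\|x-z\|\le\frac12s^2+V(x,z)$. ∎

## 3. Adaptive and partially adaptive mirror descent for convex problems

Fix $\kappa>0$ and put $K=\max\{1,M_g^2/\kappa^2\}$.

> **Algorithm 1. Switching mirror descent**
>
> **Input:** $\delta>0$, a prox-function, $x^0\in X$, and $\Theta>0$ with $V(x^0,x_*)\le\Theta^2$.
>
> For $k=0,1,\dots$:
>
> 1. If $g(x^k)\le\kappa\delta$ (a *productive* step), set $a_k=\nabla f(x^k)/\|\nabla f(x^k)\|_*$ and $s_k=\delta$. Take $a_k=0$ if $\nabla f(x^k)=0$.
> 2. Otherwise choose $m_k\in[\|\nabla g(x^k)\|_*,M_g]$, and set $a_k=\nabla g(x^k)/m_k$ and $s_k=\kappa\delta/m_k$.
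> 3. Set $x^{k+1}=\mathrm{Mirr}_{x^k}(s_ka_k)$. Stop if $s_0^2+\dots+s_k^2\ge2\Theta^2$.
>
> **Output:** a point $\bar x$ with the least value of $f$ among the $x^k$ with $k$ productive.

In step 2 we have $g(x^k)>g(x_*)$, so $\nabla g(x^k)\ne0$ and $m_k>0$. The input condition holds in the usual setting, where $x^0$ minimizes $d$ on $X$, $d(x^0)=0$ and $d(x_*)\le\Theta^2$.

The two methods of [1] with accuracy $\varepsilon$ are the following special cases.

| Method | $\kappa$ | $\delta$ | $m_k$ | $K/\delta^2$ |
|---|---|---|---|---|
| adaptive | $1$ | $\varepsilon$ | $\Vert\nabla g(x^k)\Vert_*$ | $\max\{1,M_g^2\}/\varepsilon^2$ |
| partially adaptive | $M_g$ | $\varepsilon/M_g$ | $M_g$ | $M_g^2/\varepsilon^2$ |

Put $v_k=\langle a_k,x^k-x_*\rangle$. At a productive step this is the quantity denoted by $v_f(x^k,x_*)$ in [1].

**Theorem 1.** *Algorithm 1 stops after $N\le\lceil2K\Theta^2/\delta^2\rceil$ steps, and some productive step has $v_k\le\delta$. If $x^N\ne x_*$, some productive step has $v_k<\delta$.*

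*Proof.* The bound on $N$ follows from $s_k^2\ge\delta^2/K$. Since $\|a_k\|_*\le1$, we may sum Lemma 1 with $q=s_ka_k$ and $y=x_*$. The stopping rule then gives
$$
\sum_{k<N}s_k(v_k-s_k)\le\Theta^2-V(x^N,x_*)-\tfrac12\sum_{k<N}s_k^2\le-V(x^N,x_*)\le 0 .
$$
So $v_k\le s_k$ for some $k$, with strict inequality if $x^N\ne x_*$. This step is productive, because every other step has
$$
v_k\ge\frac{g(x^k)-g(x_*)}{m_k}>\frac{\kappa\delta}{m_k}=s_k .\qquad∎
$$

## 4. The rate of convergence

From now on, let $f=\max_{1\le i\le m}f_i$ be convex on $E$, with subgradients taken on $E$. Assume that the $f_i$ are differentiable and that
$$
\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|\quad(x,y\in E),\qquad\|\nabla f_i(x_*)\|_*\le G. \tag{4.1}
$$
For $m=1$ one may take $G=\|\nabla f(x_*)\|_*$, as in [1]. For $m>1$ that symbol must be read as $\max_i\|\nabla f_i(x_*)\|_*$, as in [2, Corollary 1]. Put
$$
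\tau(\delta)=\max\{G\delta+\tfrac12L\delta^2,\ \kappa\delta\},\qquad\varphi=\tau^{-1}.
$$
For $\kappa=1$ and $\kappa=M_g$, the inverse is the function called $\hat\varphi$ and $\varphi$, respectively, in [1].

**Corollary 1.** *The output of Algorithm 1 satisfies $F(\bar x)\le\tau(\delta)$.*

*Proof.* By construction $g(\bar x)\le\kappa\delta$. Take $k$ from Theorem 1 and a unit vector $u$ with $\langle\nabla f(x^k),u\rangle=\|\nabla f(x^k)\|_*$. For $y=x_*+\delta u$ we have
$$
f(y)-f(x^k)\ge\langle\nabla f(x^k),y-x^k\rangle=\|\nabla f(x^k)\|_*(\delta-v_k)\ge0 .
$$
Integrating $\|\nabla f_i(x_*+tu)\|_*\le G+Lt$ over $0\le t\le\delta$ for each $i$, we obtain
$$
f(\bar x)\le f(x^k)\le f(y)\le f(x_*)+G\delta+\tfrac12L\delta^2 .\qquad∎
$$

**Remark 1.** Outside $X$, the assumptions on $f$ were used only within distance $\delta$ of $x_*$. Nesterov's lemma needs the same ball. Also, the inequality $f(\bar x)\le f(y)$ uses no smoothness. Objectives that are Lipschitz or have a Lipschitz Hessian are therefore covered by changing the last bound on $f(y)$.

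## 5. Acceleration for strongly convex problems

Assume in addition that $f$ and $g$ are $\mu$-strongly convex on $X$. That is, for $\psi=f$ and $\psi=g$,
$$
\psi(x)\ge\psi(z)+\langle\nabla\psi(z),x-z\rangle+\tfrac\mu2\|x-z\|^2\qquad(x,z\in X). \tag{5.1}
$$
Restarts shift and dilate the prox-function $d$, so we take it to be defined on $E$. We assume $\min d=d(0)=0$ and $d\le\Theta_0^2$ on the unit ball. A point $\bar x^0\in X$ with $\|\bar x^0-x_*\|\le R_0$ is given.

**Lemma 2.** *Every $x\in X$ satisfies $\frac\mu2\|x-x_*\|^2\le F(x)$.*

*Proof.* Let $z=x_*+t(x-x_*)$ with $0<t<1$. Since $F(z)\ge0$, one of the functions $\psi=f-f(x_*)$ and $\psi=g$ has $\psi(z)\ge0\ge\psi(x_*)$. By convexity, $\langle\nabla\psi(z),z-x_*\rangle\ge0$. The vector $x-z$ is a positive multiple of $z-x_*$, so the first two terms on the right of (5.1) are nonnegative. Hence
$$
F(x)\ge\psi(x)\ge\tfrac\mu2(1-t)^2\|x-x_*\|^2 .
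$$
Let $t\to0$. ∎

For $0<\varepsilon<\mu R_0^2/2$, put
$$
R_p^2=2^{-p}R_0^2,\qquad\varepsilon_p=\frac{\mu R_p^2}{2},\qquad\widehat p=\Big\lceil\log_2\frac{\mu R_0^2}{2\varepsilon}\Big\rceil .
$$

> **Algorithm 2. Restarted switching mirror descent**
>
> For $p=1,\dots,\widehat p$:
>
> 1. Choose $0<\delta_p\le\varphi(\varepsilon_p)$ and $c_p\ge R_{p-1}^2$.
> 2. Let $\bar x^p$ be the output of Algorithm 1 started at $\bar x^{p-1}$, with $\delta=\delta_p$, $\Theta^2=c_p\Theta_0^2$ and the prox-function $c_p\,d\big((x-\bar x^{p-1})/R_{p-1}\big)$.
>
> **Output:** $\bar x^{\widehat p}$.

**Theorem 2 (main theorem).** *The output of Algorithm 2 is an $\varepsilon$-solution of (2.1). More precisely,*
$$
F(\bar x^{\widehat p})\le\varepsilon_{\widehat p}\le\varepsilon,\qquad\|\bar x^{\widehat p}-x_*\|^2\le\frac{2\varepsilon}{\mu}.
$$
*The total number of steps of Algorithm 1 is at most*
$$
\widehat p+\sum_{p=1}^{\widehat p}\frac{2\Theta_0^2Kc_p}{\delta_p^2}. \tag{5.2}
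$$

*Proof.* Suppose $\|\bar x^{p-1}-x_*\|\le R_{p-1}$, as holds for $p=1$. The function used in run $p$ is a prox-function for the original norm, because $c_p\ge R_{p-1}^2$. Its divergence from $\bar x^{p-1}$ to $x_*$ equals
$$
c_p\,d\big((x_*-\bar x^{p-1})/R_{p-1}\big)\le c_p\Theta_0^2 .
$$
Thus the input of Algorithm 1 is valid, and Lemma 2 and Corollary 1 give
$$
\tfrac\mu2\|\bar x^p-x_*\|^2\le F(\bar x^p)\le\tau(\delta_p)\le\varepsilon_p=\tfrac\mu2R_p^2 .
$$
By induction this holds for every $p\le\widehat p$. Adding the bounds of Theorem 1 gives (5.2). ∎

**Remark 2 (the statements of [1]).** Take $c_p=1$ and run the inner method with accuracy $\kappa\delta_p=\varphi(\varepsilon_p)$. This is the accuracy used in the proofs of [1] and written out in [4, Algorithm 3], although the listings in [1] show $\varepsilon_p$. For the two methods, (5.2) becomes
$$
\widehat p+\sum_{p=1}^{\widehat p}\frac{2\Theta_0^2\max\{1,M_g^2\}}{\varphi^2(\varepsilon_p)}
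\qquad\text{and}\qquad
\widehat p+\sum_{p=1}^{\widehat p}\frac{2\Theta_0^2M_g^2}{\varphi^2(\varepsilon_p)} . \tag{5.3}
$$
These are exactly the bounds of [1, Theorems 3 and 4]. The choice is admissible for $R_0\le1$ and for $R_0\le1\le M_g$, respectively. Without a restriction on scale, both bounds are false (Example 1).

The choice $c_p=R_{p-1}^2$, $\delta_p=\varphi(\varepsilon_p)$ is always admissible. It multiplies the $p$-th summand in (5.3) by $R_{p-1}^2/\kappa^2$.

The strict inequality $F(\bar x^{\widehat p})<\varepsilon$ stated in [1] follows whenever $\log_2(\mu R_0^2/(2\varepsilon))$ is not an integer. Otherwise it can fail (Example 4).

**Corollary 2.** *With $c_p=R_{p-1}^2$ and $\delta_p=\varphi(\varepsilon_p)$, the total number of steps is at most*
$$
\Big(1+\frac{8K\Theta_0^2L}{\mu}\Big)\widehat p+\frac{32K\Theta_0^2\max\{\kappa^2,G^2\}}{\mu\varepsilon}.
$$

*Proof.* If $\delta=\varphi(t)$, then either $\delta=t/\kappa$ or
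$$
\frac1{\delta^2}=\frac G{t\delta}+\frac L{2t}\le\frac1{2\delta^2}+\frac{G^2}{2t^2}+\frac L{2t}.
$$
In both cases $\delta^{-2}\le\max\{\kappa^2,G^2\}/t^2+L/t$. Substitute this and $c_p=4\varepsilon_p/\mu$ into (5.2), and use $\sum_p1/\varepsilon_p<2/\varepsilon_{\widehat p}<4/\varepsilon$. ∎

The bounds (5.3) grow like $\varepsilon^{-2}$. So for every problem and every $R_0$, Corollary 2 improves on them once $\varepsilon$ is small.

**Remark 3 (assumptions on $X$ only).** Suppose that convexity and (4.1) are known only on $X$, and that $\nabla f(x)$ is a convex combination of the active gradients $\nabla f_i(x)$. Take $k$ from Theorem 1 and put $r=\|x^k-x_*\|$. By (5.1),
$$
f(x^k)-f(x_*)\le\delta\|\nabla f(x^k)\|_*-\tfrac\mu2r^2\le\delta(G+Lr)-\tfrac\mu2r^2\le G\delta+\frac{L^2\delta^2}{2\mu}.
$$
Hence Theorem 2 remains true with $L^2/\mu$ in place of $L$ in $\tau$. With $L$ unchanged it is false (Example 2).

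## 6. Examples

All examples use the Euclidean norm, $d(x)=\frac12\|x\|^2$ and $\Theta_0^2=\frac12$. In the first three,
$$
X=[-R_0,R_0]\times\{0\}\subset\mathbb R^2,\qquad g(x)=\tfrac\mu2(x_1^2-R_0^2),\qquad\bar x^0=(R_0,0),\qquad\varepsilon=\tfrac14\mu R_0^2 .
$$
Then $\widehat p=1$ and every step is productive. In each case $x_*=0$ and $M_g=\mu R_0=1$, so the two methods coincide.

**Example 1 (the scale factor).** Let $R_0=8$, $\mu=L=\frac18$ and $f(x)=\|x\|^2/16$. Then $G=0$ and $\varepsilon=\varphi(\varepsilon)=2$, so both bounds (5.3) equal $5/4$. They allow a single step. Whatever its length, the output is the starting point, where $f=4>\varepsilon$.

**Example 2 (convexity on $X$ alone).** Let $R_0=\mu=c_1=1$ and $f(x)=\frac12x_1^2+49x_1x_2$. Then (5.1) holds, and (4.1) holds with $G=0$ and $L=50$. Thus $\varphi(\varepsilon)=\frac1{10}$. With this value of $\delta$ the method makes $100$ steps, each decreasing $x_1$ by less than $1/490$. The output has $x_1>0.79$, so $f>\frac14=\varepsilon$.

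**Example 3 (the constant $G$).** Let $R_0=\mu=L=c_1=1$ and
$$
f(x)=\tfrac12\|x\|^2+\max\{0,\ x_1-\tfrac12+100x_2\}.
$$
Here $\nabla f(x_*)=0$. Using $0$ in place of $G$ gives $\delta=\frac14$ and $16$ steps, each decreasing $x_1$ by at most $1/200$. The output has $x_1\ge0.92$, so again $f>\varepsilon$.

**Example 4 (strict inequalities).** Take $X=[0,1]$, $f(x)=(x-1)^2$, $g(x)=x-1$, $x^0=0$, $\delta=\kappa=1$ and $\Theta^2=\frac12$. Algorithm 1 makes one step, and $v_0=\delta$. So equality can occur in Theorem 1.

For Theorem 2, take $X=[-1,\frac12]$, $f(x)=\frac12(x-\frac34)^2$, $g(x)=\frac12x^2+\frac14x$, $\bar x^0=\frac12$ and $R_0=\mu=L=\kappa=1$. Then $x_*=0$ and $G=\frac34$. For $\varepsilon=\frac14$ we have $\widehat p=1$ and may take $\delta_1=\varphi(\varepsilon)=\frac14$. The first step is productive and $\bar x^0$ minimizes $f$ on $X$. The output is therefore $\bar x^0$, where $g=\varepsilon$.
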